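# On the Functions Computed by Dimerization Networks at Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input–output maps of posynomial systems of the form $x_i+\sum_{j\ne i}K_{ij}x_ix_j+2K_{ii}x_i^2=c_i$, $i=1,\dots,n$, are characterized up to uniform approximation on compact sets, with no bound on $n$ or on the constants. These systems describe the equilibrium of molecules that bind in pairs. The inputs are total concentrations and the outputs are free concentrations. A map can be approximated if and only if it satisfies one inequality for each symmetric submodular function on a finite set of input vectors. The known fact that such networks cannot amplify is the two-point case. It is shown to be the only obstruction for one output and at most two inputs. Every Boolean function, of any number of inputs, can be approximated with no loss of signal. In contrast, for every $k\ge7$ some non-amplifying function of $k$ inputs can be approximated only after multiplication by a factor of at most $\min\{7/8,\,17/\sqrt k\}$.

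## 1. Introduction

A *dimerization network* consists of monomers $X_1,\dots,X_n$ and reversible reactions $X_i+X_j\rightleftharpoons X_iX_j$ with binding constants $K_{ij}=K_{ji}\ge0$. Given total concentrations $c\in\mathbb R^n_{\ge0}$, its equilibrium is the unique nonnegative solution $x=x(c)$ of the posynomial system

$$x_i+\sum_{j\ne i}d_{ij}+2d_{ii}=c_i,\quad i=1,\dots,n,\qquad\text{where } d_{ij}=K_{ij}x_ix_j. \tag{1.1}$$

Here $x_i$ is the concentration of free $X_i$ and $d_{ij}$ is that of the dimer $X_iX_j$. Huang and Luo [1] studied a general class of equilibrium systems that contains (1.1). They showed that fixing all totals but one leaves a curve, along which the remaining total increases with the corresponding free concentration. This is one law governing how an equilibrium responds to its totals. We ask for all such laws in the case of (1.1).

Choose a network, a vector $c^0\in\mathbb R_{\ge0}^n$, and $\ell$ distinct output monomers. An input $u\in\mathbb R^k_{\ge0}$ is added to the first $k$ totals, so that $c=c^0+(u,0)$. The *response* maps $u$ to the vector of free concentrations of the output monomers. Let $D\subset\mathbb R^k_{\ge0}$ be compact. A map $f:D\to\mathbb R^\ell_{\ge0}$ is *realizable* if it is a uniform limit of responses on $D$. No bound is imposed on the sizes or the constants of the approximating networks. Inputs and outputs are measured in the same unit, and the *gain* of $f$ is

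$$\gamma(f)=\sup\{t\ge0:\ tf\text{ is realizable}\}.$$

Call $f$ *non-amplifying* if $\|f(u)-f(u')\|_1\le\|u-u'\|_1$ for all $u,u'\in D$. The closest earlier result is due to Akef, Sung, Vanguri and Soloveichik [2, Theorem 3 and Corollary 4]. In integrated form it reads as follows.

**Theorem 1.1 ([2]).** *Every response is non-amplifying. So is the concentration of any one dimer, as a function of the input.*

In this paper we determine the realizable maps exactly. A *connectivity function* on a finite set $E$ is a function $\mu:2^E\to\mathbb R$ such that

$$\mu(\emptyset)=0,\qquad \mu(S)=\mu(E\setminus S),\qquad \mu(S\cap T)+\mu(S\cup T)\le\mu(S)+\mu(T).$$

Its Lovász extension assigns to a function $h:E\to\mathbb R$ the number

$$\hat\mu(h)=\int_{-\infty}^{\infty}\mu(\{a\in E: h(a)>t\})\,dt .$$

For $E\subseteq D$, we regard the coordinates $u_i$ and the components $f_j$ as functions on $E$.

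**Theorem 1.2.** *Let $D\subset\mathbb R^k_{\ge0}$ be compact. A map $f:D\to\mathbb R^\ell_{\ge0}$ is realizable if and only if*

$$\sum_{j=1}^{\ell}\hat\mu(f_j)\le\sum_{i=1}^k\hat\mu(u_i) \tag{1.2}$$

*for every finite $E\subseteq D$ and every connectivity function $\mu$ on $E$. For $\ell=1$, the same class of functions is obtained if the output is the concentration of one dimer.*

When $E$ has two points, (1.2) says that $f$ is non-amplifying. When $D$ is finite, the theorem reduces the computation of $\gamma(f)$ to a linear program in the $2^{|D|}$ values of $\mu$. The next two theorems give cases in which the new inequalities cost nothing, and cases in which they force a loss of signal.

**Theorem 1.3.** *Let $D\subset\mathbb R^k_{\ge0}$ be compact and $f:D\to\mathbb R^\ell_{\ge0}$.*

(a) *If $k=1$, then $f$ is realizable if and only if it is non-amplifying.*

(b) *The same holds if $k=2$ and $\ell=1$.*

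(c) *For every $k$, every function $\{0,1\}^k\to\{0,1\}$ is realizable.*

(d) *If the components of $f$ are polynomials, then $\gamma(f)>0$. Hence every continuous $f$ is a uniform limit of constant multiples of responses.*

**Theorem 1.4.**

(a) *For every $k\ge7$ there is a non-amplifying $f:[0,1]^k\to\mathbb R_{\ge0}$ with $\gamma(f)\le\min\{7/8,\,17/\sqrt k\}$. The bound also holds for its restriction to $\{0,1\}^k$.*

(b) *Every non-amplifying $f:\{0,1\}^k\to\mathbb R_{\ge0}$ has $\gamma(f)\ge1/k$.*

(c) *The map on $\{0,1\}^k$ whose $2^k$ components are the indicators of the points has gain exactly $k2^{-k}$.*

Our approach uses ideas from circuit complexity. When the binding constants are widely separated, the equilibrium approaches a greedy matching. Such matchings were related to circuits without fan-out by Mayr and Subramanian [3]. Robere and Zuiddam [4] proved that the amortized cost of these circuits is dual to submodular complexity measures, and the catalyst argument in Sect. 4 follows theirs. Razborov [5] bounded submodular measures of functions of $k$ variables by $O(k)$, and Potechin [6] gave a constructive counterpart for branching programs. Theorem 1.3(c) needs the sharp constant in Razborov's bound for symmetric measures, which we prove.

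Sect. 2 gives the chemical background and an example. In Sect. 3 we prove that (1.2) holds for every network, whatever its binding constants. The converse construction is in Sect. 4. Theorems 1.3 and 1.4 are proved in Sects. 5 and 6. Two auxiliary proofs are deferred to Appendix A.

## 2. Chemical Perspective and Motivation from Molecular Computation

Dimerization networks serve as computing devices in several settings. Nikitin [7] built logic and analog circuits from weakly complementary DNA strands that compete for partners. Parres-Gold et al. [8] explored numerically the one-input and two-input functions of protein dimerization networks. Theorem 1.3(a,b) identifies the limit of that repertoire as the networks grow.

It is pointed out in [2] that the outputs of the more complex circuits in [7] are far smaller than their inputs, and amplifiers made of trimers are proposed there as a remedy. The gain $\gamma(f)$ measures how much loss is unavoidable when only dimers are allowed.

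We use two standard facts, discussed in [1, Sects. 2 and 5]. Let $p$ list the concentrations of the monomers and of the dimers with $K_{ij}>0$. Write the conservation laws in (1.1) as $Ap=c$. Put $\pi_s=1$ for a monomer and $\pi_s=K_{ij}$ for a dimer. First, for $c>0$ the system has exactly one positive solution. Second, this solution minimizes

$$\sum_s p_s\Big(\log\frac{p_s}{\pi_s}-1\Big) \tag{2.1}$$

on the polytope $\{p\ge0: Ap=c\}$. If $c_i=0$, all species containing $X_i$ vanish, and both facts apply to the remaining species.

*Example 1.* Take $u\in[0,1]^2$ and consider the system

$$\begin{aligned}
x_1+\Lambda^8x_1x_2+\Lambda^4x_1x_3&=u_1,\\
x_2+\Lambda^8x_1x_2+\Lambda^2x_2x_3&=u_2,\\
x_3+\Lambda^4x_1x_3+\Lambda^2x_2x_3+\Lambda x_3x_4&=1,\\
x_4+\Lambda x_3x_4&=1.
\end{aligned}$$

By Proposition 4.1 below, as $\Lambda\to\infty$ the dimers form in order of strength. First $X_1$ and $X_2$ bind, leaving an excess of $|u_1-u_2|$. The excess binds $X_3$, leaving $1-|u_1-u_2|$ of it, and this remainder binds $X_4$. Thus $x_4\to|u_1-u_2|$. On $\{0,1\}^2$ this is the exclusive or, at the full level of the inputs.

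## 3. Geometric Property

Let $\mu$ be a connectivity function on $E$. Taking $T=E\setminus S$ in the definition gives $\mu\ge0$, and hence $\mu(S\cup T)\le\mu(S)+\mu(T)$. Replacing $T$ by its complement shows that, for a symmetric set function, submodularity is equivalent to

$$\mu(S\setminus T)+\mu(T\setminus S)\le\mu(S)+\mu(T). \tag{3.1}$$

For an ordering $\sigma=(a_1,\dots,a_N)$ of $E$, define $g_\sigma\in\mathbb R^E$ by

$$g_\sigma(a_r)=\mu(\{a_1,\dots,a_r\})-\mu(\{a_1,\dots,a_{r-1}\}).$$

These vectors are the vertices of the base polytope of $\mu$. For $h:E\to\mathbb R$, let $g[h]=g_\sigma$, where $\sigma$ lists $E$ by decreasing values of $h$. Ties are always broken by one fixed ordering of $E$. Write $e_a$ for the unit vectors. The following facts go back to Edmonds [9] and Lovász [10]. A proof is included in Appendix A.

**Proposition 3.1.**

(a) *The vector $g_\sigma-g_\tau$ is a nonnegative combination of vectors $e_a-e_b$ such that $a$ precedes $b$ in $\sigma$ and follows $b$ in $\tau$.*

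(b) *Reversing $\tau$ changes the sign of $g_\tau$.*

(c) *We have $\hat\mu(h)=\langle g[h],h\rangle=\max_\tau\langle g_\tau,h\rangle$. In particular, $\hat\mu$ is a seminorm that vanishes on constants.*

By (a) and (b), $g[p]+g[q]$ is a nonnegative combination of vectors $e_a-e_b$ with $p(a)\ge p(b)$ and $q(a)\ge q(b)$. Therefore

$$\langle g[p]+g[q],\ \varphi(pq)\rangle\ge0 \tag{3.2}$$

for all $p,q:E\to\mathbb R_{\ge0}$ and all nondecreasing $\varphi$. This is an accretivity property in the sense of Bénilan and Crandall [11]. It applies to (1.1) because each dimer concentration is a product of two free concentrations.

**Proposition 3.2.** *Fix a dimerization network and any map $c:E\to\mathbb R^n_{\ge0}$. Regard the equilibrium concentrations as functions on $E$. Then*

$$\sum_{i=1}^n\hat\mu(x_i)\le\sum_{i=1}^n\hat\mu(c_i),\qquad\text{and}\qquad \hat\mu(d_{rs})\le\sum_{i=1}^n\hat\mu(c_i)\quad\text{for all }r\le s.$$

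*Proof.* Let $v_1,\dots,v_n$ be convex combinations of vectors $g_\sigma$. Take the inner product of the $i$-th equation of (1.1) with $v_i$, and sum over $i$. By Proposition 3.1(c),

$$\sum_i\langle v_i,x_i\rangle+\sum_{i\le j}\langle v_i+v_j,d_{ij}\rangle=\sum_i\langle v_i,c_i\rangle\le\sum_i\hat\mu(c_i). \tag{3.3}$$

First choose $v_i=g[x_i]$. Then $\langle v_i,x_i\rangle=\hat\mu(x_i)$, and every dimer term is nonnegative by (3.2). This proves the first inequality.

Its two-point case shows that $x(c)$ is continuous. For the second inequality we may therefore assume $c>0$, so that $x>0$. Put $\rho=\sqrt{x_s/x_r}$ and choose

$$v_i=\tfrac12\big(g[x_i\rho]+g[x_i/\rho]\big).$$

Then $\langle v_i,x_i\rangle\ge0$ by (3.2) with $\varphi(t)=\sqrt t$. Also

$$\langle v_i+v_j,d_{ij}\rangle=\tfrac12\langle g[x_i\rho]+g[x_j/\rho],d_{ij}\rangle+\tfrac12\langle g[x_i/\rho]+g[x_j\rho],d_{ij}\rangle,$$

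and both terms are nonnegative by (3.2). For $(i,j)=(r,s)$ we have $x_r\rho=x_s/\rho=\sqrt{x_rx_s}$. If $K_{rs}>0$, this function orders $E$ exactly as $d_{rs}$ does, so the first term equals $\hat\mu(d_{rs})$. If $K_{rs}=0$, both are zero. Now (3.3) gives the claim. □

For a response, $\hat\mu(c_i)=\hat\mu(u_i)$ when $i\le k$, and $\hat\mu(c_i)=0$ otherwise. Thus (1.2) holds for responses and for single dimer outputs, and it passes to limits. This proves the necessity in Theorem 1.2.

## 4. The Construction

A *program* acts on finitely many registers that hold nonnegative numbers. It is a fixed finite sequence of steps. Each step *cancels* two distinct registers, that is, subtracts the smaller of their contents from both. Cancellation is a familiar device in chemical computation; see, for instance, [12]. Cancelling the same pair a second time has no effect, so we may assume that the pairs $P_1,\dots,P_m$ used in the steps are distinct.

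**Proposition 4.1.** *Take one monomer for each register, with total concentration equal to the initial content. Give the pair $P_t$ the binding constant $\Lambda^{w_t}$, where $w_t=2^{m-t}$, and set all other constants to zero. As $\Lambda\to\infty$, the free concentrations tend to the final contents of the registers. The concentration of the dimer $P_t$ tends to the amount subtracted in step $t$.*

The proof is in Appendix A. The binding constants do not depend on the initial contents, so one network serves all inputs.

Fix a finite set $E\subseteq D$ and regard the content of a register as a function on $E$. Initially $k$ registers hold $u_1,\dots,u_k$, and all others hold constants of our choice. The following operations are available. Each consumes its arguments.

1. *Complement.* Cancel $h$ against a fresh constant $M\ge\max h$. This gives $M-h$.
2. *Add.* Cancel $h$ and then $h'$ against the same large constant $M$, and complement the result. This gives $h+h'$.
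3. *Split at $t\ge0$.* Cancel $h$ against the constant $t$, obtaining $(h-t)_+$ and $(t-h)_+$. Complement the latter with $M=t$. This gives $(h-t)_+$ and $\min(h,t)$.
4. *Subtract sets.* Cancel $t1_S$ against $t1_T$. This gives $t1_{S\setminus T}$ and $t1_{T\setminus S}$.

A *stock* is a nonnegative vector $z=(z_S)_{S\subseteq E}$. It stands for a collection of registers holding the functions $z_S1_S$. Let $[S]$ denote the unit vector indexed by $S$. Write $z\Rightarrow z'$ if some program turns the stock $z$ into the stock $z'$, using fresh constants and ignoring leftover registers.

The relation $\Rightarrow$ is reflexive and transitive. It is preserved by multiplication with a positive number, since the constants can be scaled too. By operations 2 and 3, stocks can be divided and merged. Hence $z\Rightarrow z'$ and $w\Rightarrow w'$ imply $z+w\Rightarrow z'+w'$.

Suppose $h\ge0$ has positive values $t_1<\dots<t_N$, and put $t_0=0$. Define

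$$z(h)=\sum_{r=1}^N(t_r-t_{r-1})\,[\{h\ge t_r\}].$$

Repeated splitting turns $h$ into $z(h)$, and adding turns it back. Moreover $\langle\mu,z(h)\rangle=\hat\mu(h)$ for every connectivity function $\mu$.

**Proposition 4.2.** *Suppose (1.2) holds for every connectivity function on $E$. Then for values of $\theta<1$ arbitrarily close to $1$, some program turns $u_1,\dots,u_k$ into $\theta f_1,\dots,\theta f_\ell$.*

*Proof.* Put $\alpha=\sum_iz(u_i)$ and $\beta=\sum_jz(f_j)$. It suffices to prove $\alpha\Rightarrow\theta\beta$. We have the elementary conversions

$$[S]+[T]\Rightarrow[S\setminus T]+[T\setminus S],\qquad 0\Rightarrow[E],\qquad [S]\Rightarrow0. \tag{4.1}$$

Let $C$ be the cone generated by the finitely many differences of left and right sides in (4.1).

Suppose that a vector $\mu$ has nonnegative inner product with every element of $C$. Then $\mu\ge0$, $\mu(E)=0$, and (3.1) holds. Taking $S=T=E$ in (3.1) gives $\mu(\emptyset)=0$. Taking $T=E$ gives $\mu(E\setminus S)\le\mu(S)$ for all $S$, so $\mu$ is symmetric. Hence $\mu$ is a connectivity function, and $\langle\mu,\alpha-\beta\rangle\ge0$ by hypothesis.

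By Farkas' lemma, $\alpha-\beta\in C$. Combining the conversions (4.1) with the corresponding coefficients gives stocks $y,y'$ with $y\Rightarrow y'$ and $\alpha-\beta=y-y'$. Therefore

$$y+\alpha\ \Rightarrow\ y'+\alpha=y+\beta. \tag{4.2}$$

The stock $y$ is thus a catalyst, and it remains to produce it once.

Call a set $S$ *obtainable* if $N\alpha\Rightarrow[S]$ for some $N>0$. The set $E$ and the sets in the support of $\alpha$ are obtainable. If $S$ and $T$ are obtainable, so is $S\setminus T$. The obtainable sets therefore form a Boolean algebra. Any two points of $E$ differ in some coordinate, so they are separated by a set in the support of $\alpha$. It follows that every subset of $E$ is obtainable. Hence $N\alpha\Rightarrow y$ for some $N>0$.

Applying (4.2) $M$ times, we obtain

$$(N+M)\alpha\ \Rightarrow\ y+M\alpha\ \Rightarrow\ y+M\beta\ \Rightarrow\ M\beta .$$

So $\alpha\Rightarrow\theta\beta$ with $\theta=M/(N+M)$, for every positive integer $M$. □

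*Proof of sufficiency in Theorem 1.2.* Let $f$ satisfy (1.2) and let $\epsilon>0$. Choose a finite $E\subseteq D$ such that every point of $D$ is within $\ell_1$-distance $\epsilon$ of $E$. Propositions 4.2 and 4.1 give a response $R$ with $\|R-f\|_1\le\epsilon$ on $E$. Both $f$ and $R$ are non-amplifying, by the two-point case of (1.2). Hence $\|R-f\|_1\le3\epsilon$ on $D$.

To obtain a dimer output when $\ell=1$, append a step that cancels the output register against a large constant. The amount subtracted in this step is $\theta f$, and the same argument applies. □

## 5. Computation without Loss

Theorem 1.2 reduces the existence of a network to inequalities between set functions. We prove three such inequalities. Throughout, $\mu$ is a connectivity function on $E$. For a pair $a,b\in E$ we write $\Delta h=h(a)-h(b)$.

### 5.1. One and Two Inputs

The first proposition is a contraction property of a known type; compare [11, 13]. The four-term inequality used for the second is modelled on those in the same theory.

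**Proposition 5.1.** *If $\sum_j|\Delta f_j|\le|\Delta h|$ for all pairs in $E$, then $\sum_j\hat\mu(f_j)\le\hat\mu(h)$.*

*Proof.* Let $t_0<\dots<t_N$ be the values of $h$, and let $S_r=\{h\ge t_r\}$. Each $f_j$ is constant on the level sets of $h$. So $f_j$ is a constant plus $\sum_{r=1}^N\delta_{jr}1_{S_r}$, where $\sum_j|\delta_{jr}|\le t_r-t_{r-1}$. Since $\hat\mu$ is a seminorm vanishing on constants,

$$\sum_j\hat\mu(f_j)\le\sum_{r=1}^N(t_r-t_{r-1})\mu(S_r)=\hat\mu(h).\qquad\square$$

**Proposition 5.2.** *Let $f,u,v:E\to\mathbb R$. If $|\Delta f|\le|\Delta u|+|\Delta v|$ for all pairs in $E$, then $\hat\mu(f)\le\hat\mu(u)+\hat\mu(v)$.*

*Proof.* Put $p=(u+v+f)/2$ and $q=(u+v-f)/2$. Since $f=p-q$, it is enough to show that

$$\hat\mu(p)+\hat\mu(q)\le\hat\mu(u)+\hat\mu(v). \tag{5.1}$$

For $0\le t\le1$ let $y_t=(1-t)p+tu$ and $z_t=(1-t)v+tq$. Both have derivative $w=u-p=q-v$, and $y_t-z_t=p-v$. The function $\psi(t)=\hat\mu(y_t)-\hat\mu(z_t)$ is continuous and piecewise linear. For all but finitely many $t\in(0,1)$,

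$$\psi'(t)=\langle g[y_t]-g[z_t],\,w\rangle .$$

By Proposition 3.1(a), this is a nonnegative combination of numbers $\Delta w$, taken over pairs with $\Delta y_t\ge0\ge\Delta z_t$. Ties are broken in the same way in both orderings, so $\Delta y_t$ and $\Delta z_t$ are not both zero. Thus $\Delta p>\Delta v$ for each such pair. We claim that $\Delta w\ge0$.

If $\Delta u,\Delta v>0$, the hypothesis gives $\Delta q\ge0$. Then $\Delta z_t>0$, which is excluded. If $\Delta u,\Delta v<0$, it gives $\Delta p\le0$. Then $\Delta y_t<0$, which is also excluded. Hence $\Delta u\,\Delta v\le0$, and the hypothesis reads $|\Delta f|\le|\Delta u-\Delta v|$. This means that $\Delta p$ lies between $\Delta u$ and $\Delta v$. As $\Delta p>\Delta v$, we get $\Delta p\le\Delta u$, which is the claim.

Therefore $\psi(0)\le\psi(1)$, and this is (5.1). □

### 5.2. Boolean Functions

**Proposition 5.3.** *If $F$ belongs to the Boolean algebra generated by $Y_1,\dots,Y_k\subseteq E$, then $\mu(F)\le\sum_{i=1}^k\mu(Y_i)$.*

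*Proof.* For $Y\subseteq E$ with complement $\bar Y$, define

$$\mu^Y(S)=\tfrac12\big[\mu(S\cap Y)+\mu(S\cup Y)+\mu(S\cap\bar Y)+\mu(S\cup\bar Y)\big]-\mu(Y).$$

Each of the four terms in the bracket is submodular in $S$, and complementing $S$ permutes them. Direct substitution gives $\mu^Y(\emptyset)=\mu^Y(Y)=0$. So $\mu^Y$ is a connectivity function that vanishes on $Y$. Moreover

$$\mu(S)-\mu(Y)\le\mu^Y(S)\le\mu(S). \tag{5.2}$$

For the upper bound, the first two terms sum to at most $\mu(S)+\mu(Y)$, and so do the last two. For the lower bound, the first and third terms sum to at least $\mu(S)$, and so do the second and fourth. All four estimates are instances of submodularity.

Put $\mu_0=\mu$ and $\mu_i=(\mu_{i-1})^{Y_i}$. By (5.2), $\mu_0\ge\mu_1\ge\dots\ge\mu_k\ge0$. Hence $\mu_k(Y_i)=0$ for every $i$. The sets on which $\mu_k$ vanishes are closed under complement and union, so $\mu_k(F)=0$. The lower bound in (5.2) now gives

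$$\mu(F)=\sum_{i=1}^k\big(\mu_{i-1}(F)-\mu_i(F)\big)\le\sum_{i=1}^k\mu_{i-1}(Y_i)\le\sum_{i=1}^k\mu(Y_i).\qquad\square$$

*Proof of Theorem 1.3.* Parts (a) and (b) follow from Theorem 1.2 with Propositions 5.1 and 5.2. For (c), apply Proposition 5.3 to $Y_i=\{u_i=1\}$ and $F=\{f=1\}$.

For (d), recall that powers of linear forms span the polynomials. So each $f_j$ is a finite sum of terms $\varphi(w\cdot u)$, where $\varphi$ is a polynomial in one variable. Let $L>0$ be a Lipschitz constant of $\varphi$ on $\{w\cdot u:u\in D\}$. By Proposition 5.1,

$$\hat\mu(\varphi(w\cdot u))\le L\,\hat\mu(w\cdot u)\le L\|w\|_\infty\sum_i\hat\mu(u_i).$$

Summing, we find $B>0$, independent of $E$ and $\mu$, such that $f/B$ satisfies (1.2). The last assertion follows from the Weierstrass approximation theorem, after adding small constants to keep the approximating polynomials nonnegative on $D$. □

## 6. Computation with Loss

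Every pair $(E,\mu)$ for which the denominator is nonzero gives a bound

$$\gamma(f)\le\frac{\sum_i\hat\mu(u_i)}{\sum_j\hat\mu(f_j)}. \tag{6.1}$$

In this section two choices of $\mu$ are used to prove Theorem 1.4.

### 6.1. One Output

We use the connectivity function of a Reed–Muller code. It is small on parities and large on majority. The dimension count is classical and is of the kind used by Smolensky [14].

Let $m=2r+1$ and $V=\mathbb F_2^m$. For $S\subseteq V$, let $\operatorname{rk}(S)$ be the dimension of the space of restrictions to $S$ of polynomials over $\mathbb F_2$ of degree at most $r$. This is the rank of a set of columns of a matrix, so it is submodular. Also $\operatorname{rk}(V)=\sum_{i\le r}\binom mi=4^r$. Hence

$$\mu(S)=\operatorname{rk}(S)+\operatorname{rk}(V\setminus S)-4^r$$

is a connectivity function. The rank is invariant under affine bijections of $V$.

An affine hyperplane $H$ and its complement each have rank $\sum_{i\le r}\binom{2r}i=\frac12\big(4^r+\binom{2r}r\big)$. Thus $\mu(H)=\binom{2r}r$.

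Let $B$ be the set of vectors of weight at most $r$. The matrix of values on $B$ of the squarefree monomials of degree at most $r$ is unitriangular when rows and columns are ordered by weight. So $\operatorname{rk}(B)=4^r$. The complement of $B$ is its translate by $(1,\dots,1)$. Thus $\mu(B)=4^r$.

Let $L:V\to\mathbb F_2^k$ be a linear map such that $L(z)$ has weight at least $\delta>0$ for all $z\ne0$. Identify $V$ with $E=L(V)\subseteq\{0,1\}^k$, and define

$$f(u)=\min_{z\in B}\|u-L(z)\|_1,\qquad u\in[0,1]^k.$$

This function is non-amplifying. It vanishes on $L(B)$ and is at least $\delta$ on the rest of $E$, so $\hat\mu(f)\ge\delta4^r$. On $E$, each $u_i$ is either zero or the indicator of an affine hyperplane. If $k'$ coordinates of $L$ are nonzero, (6.1) gives

$$\gamma(f)\le\frac{k'}{\delta}\binom{2r}r4^{-r}. \tag{6.2}$$

Since $E\subseteq\{0,1\}^k$, the same bound holds for the restriction of $f$ to $\{0,1\}^k$.

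*Example 2.* Take $r=1$, and let the inputs be the seven nonzero parities of three bits. Any two of the eight input vectors differ in four coordinates. Theorem 1.1 would therefore allow an output equal to $4$ times the majority of the three bits. But each input has $\hat\mu=2$, while the majority has $\hat\mu=4$. So no multiple of the majority above $14/4=3.5$ is realizable. In (6.2) this is the case $k'=7$, $\delta=4$, and the bound is $7/8$.

*Proof of Theorem 1.4(a,b).* Padding Example 2 with zero coordinates gives the bound $7/8$ for every $k\ge7$.

For the other bound, let $m$ be the largest odd integer not exceeding $k/6$. Then $k/6<m+2\le3m$, so $m>k/18$. Choose $L$ uniformly at random. For a fixed $z\ne0$, the probability that $L(z)$ has weight at most $k/4$ is at most $2^{-(1-H_2(1/4))k}\le2^{-k/6}$, where $H_2$ is the binary entropy. There are fewer than $2^{k/6}$ such $z$. Hence some $L$ admits $\delta=k/4$. Since $\binom{2r}r4^{-r}\le(2r+1)^{-1/2}$, (6.2) yields

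$$\gamma(f)\le 4/\sqrt m\le17/\sqrt k.$$

Taking the better of the two examples proves (a).

For (b), Proposition 5.3 gives $\mu(\{f>t\})\le\sum_i\hat\mu(u_i)$ for every $t$ and every connectivity function on a subset of $\{0,1\}^k$. The values of $f$ lie in an interval of length at most $k$. Integrating over $t$ shows that $f/k$ satisfies (1.2). □

### 6.2. Several Outputs

Let $\mu(S)=1$ for every nonempty proper subset $S$ of $E$, and let $\mu(\emptyset)=\mu(E)=0$. This is a connectivity function with $\hat\mu(h)=\max h-\min h$. So every realizable map satisfies

$$\sum_j(\max f_j-\min f_j)\le\sum_i(\max u_i-\min u_i). \tag{6.3}$$

Unlike Theorem 1.1, this constrains outputs that peak at different inputs.

*Example 3.* Divide $[0,1]^2$ into $N^2$ equal squares. For each centre $a$ let $f_a(u)=\big(\frac1{2N}-\|u-a\|_1\big)_+$. At most one component is nonzero at any point. If $f_a(u)>0$ and $f_b(u')>0$ with $a\ne b$, the triangle inequality gives $f_a(u)+f_b(u')\le\|u-u'\|_1$. So the map $f=(f_a)$ is non-amplifying. Yet (6.3) gives $\gamma(f)\le4/N$. Thus Theorem 1.3(b) does not extend to an arbitrary number of outputs.

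*Proof of Theorem 1.4(c).* The upper bound $k2^{-k}$ is immediate from (6.3).

For the lower bound it suffices to treat $E=\{0,1\}^k$, because a connectivity function on a subset $E'$ extends by $S\mapsto\mu(S\cap E')$. Let $M_j$ be the average of $\mu$ over the subcubes obtained by fixing $j$ coordinates. For $1\le j<k$, choose $j+1$ distinct coordinates and a value for each, uniformly at random. Let $S$ be defined by all these conditions except the last, and $T$ by all except the first. Each of $S,T$ is a uniformly random subcube with $j$ fixed coordinates. Each of $S\setminus T$ and $T\setminus S$ is a uniformly random subcube with $j+1$ fixed coordinates. By (3.1), $M_{j+1}\le M_j$. Hence

$$2^{-k}\sum_{a\in E}\mu(\{a\})=M_k\le M_1=\frac1k\sum_i\hat\mu(u_i).$$

This is (1.2) for $k2^{-k}$ times the given map. □

Three questions are not settled here. We do not know whether Theorem 1.3(b) extends to $3\le k\le6$ inputs. The least gain of a non-amplifying function on $\{0,1\}^k$ is located only between $1/k$ and $17/\sqrt k$. Finally, we give no bound on the number of species needed to come within a prescribed distance of a realizable map.

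## Appendix A.

*Proof of Proposition 3.1.* (a) Pass from $\tau$ to $\sigma$ by adjacent transpositions, exchanging only pairs on which the two orderings disagree. Suppose that a step moves $a$ in front of $b$, and let $P$ be the set of elements preceding both. The vector changes by $\lambda(e_a-e_b)$, where

$$\lambda=\mu(P\cup\{a\})+\mu(P\cup\{b\})-\mu(P)-\mu(P\cup\{a,b\})\ge0.$$

(b) The initial segments of the reversed ordering are the complements of the initial segments of $\tau$. The claim follows from the symmetry of $\mu$.

(c) Let $a_1,\dots,a_N$ be the ordering that defines $g[h]$. Summation by parts, with $\mu(\emptyset)=\mu(E)=0$, gives

$$\langle g[h],h\rangle=\sum_{r=1}^{N-1}\big(h(a_r)-h(a_{r+1})\big)\,\mu(\{a_1,\dots,a_r\})=\hat\mu(h).$$

By (a), $\langle g[h]-g_\tau,h\rangle\ge0$ for every $\tau$. So $\hat\mu$ is the maximum of finitely many linear forms. By (b), this set of forms is closed under negation, and $\hat\mu$ is a seminorm. It vanishes on constants by the displayed formula. □

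*Proof of Proposition 4.1.* Write $d_t$ for the concentration of the dimer $P_t$, and $d_t^*$ for the amount subtracted in step $t$. The free concentrations are $x_i=c_i-\sum_{t:\,i\in P_t}d_t$, so the feasible vectors $d$ form the compact polytope

$$Q=\Big\{d\ge0:\ \sum_{t:\,i\in P_t}d_t\le c_i\ \text{ for all } i\Big\},$$

which contains $d^*$. We first show that $d^*$ is the only maximizer of $w\cdot d$ on $Q$.

After step $t$, some register $i_t\in P_t$ is empty. Put

$$L_t(d)=\sum_{s\le t,\ i_t\in P_s}d_s.$$

Then $L_t(d)\le c_{i_t}=L_t(d^*)$ for all $d\in Q$. The forms $L_1,\dots,L_m$ have a unitriangular coefficient matrix. Hence $w\cdot d=\sum_ty_tL_t(d)$, where

$$y_s=w_s-\sum_{t>s,\ i_t\in P_s}y_t.$$

Since $w_s-\sum_{t>s}w_t=1$, downward induction gives $1\le y_s\le w_s$. Therefore $w\cdot d\le w\cdot d^*$ on $Q$. Equality forces $L_t(d)=L_t(d^*)$ for all $t$, and so $d=d^*$.

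By (2.1), the equilibrium $d(\Lambda)$ minimizes $\Phi(d)-(\log\Lambda)\,w\cdot d$ on $Q$, where $\Phi$ is continuous on $Q$ and independent of $\Lambda$. Comparing with $d^*$ gives, for $\Lambda>1$,

$$0\le w\cdot d^*-w\cdot d(\Lambda)\le\frac{2\max_Q|\Phi|}{\log\Lambda}.$$

Every limit point of $d(\Lambda)$ as $\Lambda\to\infty$ thus maximizes $w\cdot d$ and equals $d^*$. So $d(\Lambda)\to d^*$, and each $x_i$ tends to $c_i-\sum_{t:\,i\in P_t}d_t^*$, the final content of register $i$. □
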